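# The Worst-Case State Margin for Causal Control of an Integrator Block Under Time-Varying Actuator Bounds Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much state margin is needed when the compatibility condition of *Admissibility-Preserving Control* (APC) is weakened to the existence of an admissible motion. The plant is $\dot x=Gu$, with $m$ actuators and a known constant invertible gain. The reference and the actuator bounds vary in time, and some admissible input, chosen in hindsight, keeps every component of the tracking error within one. Let $K_m$ be the best error bound that a deterministic causal controller can guarantee, in the worst case over $G$. We prove that $K_m=m^{\Theta(2^m)}$. The upper bound is achieved by a memoryless Lipschitz law that uses no additional authority. The lower bound holds even with any finite preview, any constant-factor surplus of authority, and arbitrarily slow symmetric bounds. It uses an ill-conditioned gain and bounds that vary over a wide range.

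## I. Introduction

Actuators often lose and regain authority at different times, and a controller rarely knows these changes far in advance. Constrained designs therefore rely on conditions that relate the task to the available authority. Barrier Lyapunov functions enforce output constraints [2], and state transformations remove the feasibility conditions on virtual controls [3]. Input-constrained funnel control widens the error envelope during saturation [4]. Recent work gives feasibility conditions for simultaneous input and output constraints [5] and sufficient input levels under degraded actuation [6]. However, these results do not determine how much envelope every controller must give up because the future bounds are unknown.

Kumar, Gopikannan, Kumar, and Sinha [1] developed APC for block strict-feedback systems with moving state and actuator boxes. Their admissibility-preserving input realization (APIR) keeps the input admissible when the bounds contract slowly enough, and their model assumption places no limit on the conditioning of the gain matrices. Their tracking theorem requires a compatibility condition. In particular, the reference must be exactly trackable by an input in a fixed compact subset of all the actuator boxes. The strongest natural improvement would require only that some admissible motion exist with a sufficient relative margin.

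Comparisons with hindsight are standard in online decision making. Competitive control treats quadratic costs without hard constraints [7]. For convex body chasing, the competitive ratio of the movement cost is at most the dimension, in every norm [8]. In contrast, the deterministic weighted $k$-server problem has a doubly exponential ratio [9]. Our lower bound shares with [9] the use of widely separated scales and of a family whose size is roughly squared at each scale. Our upper bound uses the extremal shift rule [10] and a recursion modeled on Fourier–Motzkin elimination [11]. Invariant regions that tolerate bounded decision errors also appear in [12], [13].

To the best of our knowledge, it was not known whether a margin independent of the gain matrix exists under moving actuator bounds, even for one driftless block. We settle this case. The contributions are as follows.

- For $\dot x=Gu$ with $m\ge4$, a memoryless law keeps the error within $m^{2^m}$ whenever error one is achievable in hindsight. The error converges exponentially if the reference is trackable with a uniform input margin. With bounded limits, bounded logarithmic rates, and a small reserve of authority, the error bound is also achieved through the APIR.
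- For suitable $G$, no deterministic controller guarantees an error below $2^{2^{m-4}}$ when $m\ge4$, or below $(m/4)^{2^{m-19}}$ when $m\ge20$. Finite preview, surplus authority, and slow variation of the bounds do not remove this obstruction.
- The lower bound extends to block integrator chains of every order with a moving envelope on the second block.

## II. Problem Formulation

The Euclidean and infinity norms, and the matrix norms they induce, are written $\|\cdot\|$ and $\|\cdot\|_\infty$. Distances are Euclidean, vector inequalities are componentwise, and $\operatorname{sat}$ is the projection onto $[-1,1]$. The support of a vector or subspace is the set of coordinates that do not vanish identically on it.

Consider the plant
$$\dot x=Gu,\qquad x(0)=0,\tag{1}$$
where $G=[g_1,\dots,g_m]$ is a known invertible matrix and $m\ge2$. This is the class of [1] with one block, zero drift, and constant gain. The tracking error is $\varphi:=x-y_d$, and the actuator set is
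$$\mathbb U(t):=\{u\mid u_{\min}(t)\le u\le u_{\max}(t)\}.$$
We call the triple $(y_d,u_{\min},u_{\max})$ a *scenario*.

**Assumption 1 (Regularity).** The reference is continuously differentiable with $y_d(0)=0$. The bounds are continuous, and $u_{\min}(t)<0<u_{\max}(t)$.

**Assumption 2 (Feasibility in hindsight).** There is a measurable input $u^*(t)\in\mathbb U(t)$ whose response $x^*$ under (1) satisfies $\|x^*(t)-y_d(t)\|_\infty\le\epsilon$ for all $t\ge0$.

The pair $(x^*,u^*)$ is called a *witness*. It may depend on the entire scenario. A scenario is *feasible* if both assumptions hold with $\epsilon=1$.

A *controller* is a deterministic map from scenarios to locally integrable inputs. It has *preview* $\tau\ge0$ if its input on $[0,t]$ depends only on the scenario on $[0,t+\tau]$. It is *causal* if $\tau=0$. This definition includes dynamic state feedback and laws that use derivatives of the constraint signals.

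**Problem 1 (Optimal causal margin).** Let $K(G)$ be the infimum of the numbers $K$ for which some causal controller achieves
$$u(t)\in\mathbb U(t),\qquad \|\varphi(t)\|_\infty\le K,\qquad t\ge0,$$
in every feasible scenario. Determine the growth of $K_m:=\sup_GK(G)$.

In other words, the state envelope is a box of constant width centered at $y_d$. We ask how much smaller a concentric box the witness must occupy for causal admissibility to be guaranteed. Unequal widths are covered by scaling the rows of $G$.

## III. The Optimal Causal Margin

We first construct a control law whose guarantee does not depend on $G$. We then show that moving bounds make $m$ actuators behave like a doubly exponential number of nearly parallel ones. Finally, we use these directions to defeat every controller.

### A. A Control Law with a Gain-Independent Margin

Let $e:=x-x^*$, and let $V$ be a Lyapunov function. Then
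$$\dot V(e)=\sum_{l=1}^m\big(g_l^\top\nabla V(e)\big)(u_l-u_l^*).\tag{2}$$
This is nonpositive if each channel is at the bound opposite to the sign of $g_l^\top\nabla V(e)$, which is the extremal shift rule [10]. The controller measures only $\varphi$, so these signs must be recoverable from an inaccurate value of $e$.

Define
$$B(M,1):=2,\qquad B(M,d):=(1+M^2)\,B\!\left(\tbinom M2,d-1\right).$$

**Lemma 1.** *For any family of at most $M$ vectors $v_j$ in a $d$-dimensional Euclidean space, there is a polytope $Z=-Z$ with $1+\max_{z\in Z}\|z\|\le B(M,d)$ and the following property. If $z$ and $z'$ maximize $h^\top(\cdot)$ and $h'^\top(\cdot)$ over $Z$, and $h^\top v_i>0>h'^\top v_i$ for some $i$, then $\|z-z'\|\ge2$.*

*Proof.* The property is unaffected by deleting zero vectors or multiplying vectors by nonzero scalars. If no vector remains, take $Z=\{0\}$. If $d=1$, take the unit ball.

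Let $d\ge2$. Normalize the $v_j$ to unit length and, as in Bang's argument [14], choose their signs to maximize the norm of $w:=\sum_jv_j$. The inequality $\|w-2v_j\|\le\|w\|$ gives $w^\top v_j\ge1$. Hence $f:=w/\|w\|$ satisfies $f^\top v_j\ge1/M$. Rescale the vectors so that $f^\top v_j=1$ and $\|v_j\|\le M$.

The differences $v_i-v_j$, $i<j$, lie in $f^\perp$. Let $Z_1\subset f^\perp$ be the polytope given for them by induction, and set
$$Z:=\sum_j[-v_j,v_j]+(1+M^2)Z_1 .$$
The bound on the radius follows from the recursion for $B$.

Suppose that $z,z'$ satisfy the hypothesis but $\|z-z'\|<2$. Write $z=\sum_j\theta_jv_j+(1+M^2)z_1$ with $|\theta_j|\le1$ and $z_1\in Z_1$, and decompose $z'$ likewise. Each summand maximizes the corresponding functional over its own set. Moreover, $(1+M^2)\|z_1-z_1'\|<2+2M^2$, so $\|z_1-z_1'\|<2$.

If $\theta_j<\theta_j'$ for some $j$, then $\theta_j<1$ and $\theta'_j>-1$, so $h^\top v_j\le0\le h'^\top v_j$. This gives
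$$h^\top(v_i-v_j)>0>h'^\top(v_i-v_j),$$
contrary to the property of $Z_1$. Thus $\theta_j\ge\theta_j'$ for all $j$. Since $\theta_i-\theta_i'=2$, we obtain $f^\top(z-z')=\sum_j(\theta_j-\theta_j')\ge2$, a contradiction. ∎

Apply Lemma 1 to the columns of $G$, and put $B_m:=B(m,m)$. Let $V$ be the norm whose unit ball is $Z+\{w\mid\|w\|\le B_m\}$. Then
$$\frac{\|e\|}{2B_m}\le V(e)\le\frac{\|e\|}{B_m}.\tag{3}$$
This unit ball has an interior tangent ball at every boundary point, so $V$ is continuously differentiable away from zero. Define
$$\mathbb A_l^\pm:=\{e\ne0\mid\pm g_l^\top\nabla V(e)>0\},\qquad S_l(\varphi):=\operatorname{dist}(\varphi,\mathbb A_l^-)-\operatorname{dist}(\varphi,\mathbb A_l^+).$$
These cones are nonempty because $\pm g_l\in\mathbb A_l^\pm$.

**Lemma 2.** *If $e\in\mathbb A_l^\pm$, then $\pm S_l(\varphi)\ge\frac23V(e)-2\|\varphi-e\|$ for every $\varphi$.*

*Proof.* Let $e'\in\mathbb A_l^\mp$, and let $h,h'$ be the unit outer normals of the unit ball of $V$ at $c:=e/V(e)$ and $c':=e'/V(e')$. Then $c=z+B_mh$ and $c'=z'+B_mh'$, where $z,z'$ are maximizers as in Lemma 1. Since $(z-z')^\top(h-h')\ge0$, we have $\|c-c'\|\ge\|z-z'\|\ge2$. On the other hand,
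$$V(e)(c-c')=e-e'+\big(V(e')-V(e)\big)c',$$
and the right side has norm at most $3\|e-e'\|$ by (3). Therefore $\pm S_l(e)\ge\frac23V(e)$. The claim follows because $S_l$ is $2$-Lipschitz. ∎

Fix $\nu>0$, and let $\hat u(t)$ be the projection of $G^{-1}\dot y_d(t)$ onto $\mathbb U(t)$. With $\psi_l:=\operatorname{sat}(S_l(\varphi)/\nu)$, the control law is
$$u_l=(1-|\psi_l|)\hat u_l+\max\{\psi_l,0\}u_{\min,l}+\max\{-\psi_l,0\}u_{\max,l}.\tag{4}$$

**Theorem 1 (Tracking without a compatibility condition).** *Under Assumption 1, the closed loop (1), (4) has a unique global solution, and $u(t)\in\mathbb U(t)$. Moreover:*

1. *If Assumption 2 holds, then $\|\varphi(t)\|\le(6B_m+1)\sqrt m\,\epsilon+3B_m\nu$ for all $t\ge0$.*
2. *If $u_{\min}+\delta\mathbf 1\le G^{-1}\dot y_d\le u_{\max}-\delta\mathbf 1$ for some $\delta>0$ and all $t\ge t_0$, then $\varphi$ converges exponentially to zero from any value of $\varphi(t_0)$.*

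*Proof.* Each $u_l$ is a convex combination of admissible values. The law is continuous and, on compact time intervals, bounded and uniformly Lipschitz in $x$. This gives existence, uniqueness, and admissibility.

For the first claim, note that $\|\varphi-e\|\le\sqrt m\,\epsilon$. Put $c:=3\sqrt m\,\epsilon+3\nu/2$. If $V(e)\ge c$ and $e\in\mathbb A_l^\pm$, Lemma 2 gives $\psi_l=\pm1$. Thus every term of (2) is nonpositive when $V(e)\ge c$. Since $e(0)=0$, we have $V(e)\le c$ for all time, and (3) gives the bound.

For the second claim, $\hat u=G^{-1}\dot y_d$ for $t\ge t_0$. Lemma 2 with $e=\varphi$ gives $\pm\psi_l\ge\min\{1,2V(\varphi)/(3\nu)\}$ on $\mathbb A_l^\pm$. Also, $\|\nabla V\|\ge1/(2B_m)$ by (3) and the identity $\varphi^\top\nabla V(\varphi)=V(\varphi)$. Hence, for $\varphi\neq0$,
$$\dot V(\varphi)\le-\frac{\delta\,\sigma_{\min}(G)}{2B_m}\min\Big\{1,\frac{2V(\varphi)}{3\nu}\Big\},$$
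where $\sigma_{\min}$ is the smallest singular value. This proves exponential convergence. ∎

The law does not use $\epsilon$. Its error bound can also be obtained through the APIR of [1],
$$\dot u_l=p_1(1-\zeta_l^\gamma)u_{c,l}-p_1p_2u_l,\qquad \zeta_l:=u_l/b_l.\tag{5}$$
Here $p_1,p_2>0$, $\gamma$ is an even positive integer, and $b_l$ equals $u_{\max,l}$ when $u_l>0$ and $-u_{\min,l}$ otherwise.

**Corollary 1 (Realization through the APIR).** *Let Assumption 1 hold. Suppose that each $b\in\{u_{\max,l},-u_{\min,l}\}$ is continuously differentiable, with $b\le\bar u$ and $0<\varepsilon_0\le p_1p_2+\dot b/b\le\bar\lambda$. Let $u(0)$ be interior to $\mathbb U(0)$, and let $\delta\in(0,1)$. There is $\xi>0$, depending only on $G$, $\nu$, $\delta$, and these constants, such that the command $u_c=-\xi\psi$ keeps $u$ interior to $\mathbb U(t)$ and gives*
$$\|\varphi(t)\|\le(6B_m+1)\sqrt m\,\epsilon+9B_m\nu$$
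*whenever Assumption 2 holds with $u^*(t)\in(1-\delta)\mathbb U(t)$.*

*Proof.* On each branch, (5) reads
$$\dot\zeta=\frac{p_1u_c}{b}(1-\zeta^\gamma)-\Big(p_1p_2+\frac{\dot b}{b}\Big)\zeta .$$
This field points strictly inward at $\zeta=\pm1$, which proves interiority. Consequently, $e$ moves by at most $\nu$ in time $\Delta:=\nu/(2\sqrt m\,\bar u\|G\|)$.

Let $a:=p_1\xi/\bar u$. While $u_{c,l}=\xi$, we have $\dot\zeta\ge a(1-|\zeta|)+\varepsilon_0|\zeta|$ for $\zeta\le0$, and $\dot\zeta\ge a\delta-\bar\lambda$ for $0\le\zeta\le1-\delta$. For large $\xi$, the coordinate $\zeta$ therefore reaches $[1-\delta,1)$ within time
$$\frac{\ln(a/\varepsilon_0)}{a-\varepsilon_0}+\frac1{a\delta-\bar\lambda}\le\Delta$$
and stays there. The case $u_{c,l}=-\xi$ is symmetric.

Suppose that $V(e(t))\ge3\sqrt m\,\epsilon+9\nu/2$. Then $\|e(t)\|>\nu$, so $t>\Delta$. For $t'\in[t-\Delta,t]$, we have $\|\varphi(t')-e(t)\|\le\sqrt m\,\epsilon+\nu$. If $e(t)\in\mathbb A_l^\pm$, Lemma 2 gives $\psi_l=\pm1$ on this entire interval, and hence $\pm(u_l(t)-u_l^*(t))\le0$. Thus (2) is nonpositive, and the bound follows from (3). ∎

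### B. Directions Generated by Moving Bounds

We use the following theorem of Lovász [15]. A full proof, including genericity, is in [16, Th. 5.2 and Sec. 7]. Let $\mathcal L$ be a finite family of planes, that is, two-dimensional subspaces, in a finite-dimensional real vector space. For almost every hyperplane $H$ through the origin,
$$\dim\sum_{L\in\mathcal L}(L\cap H)=\min\sum_i\Big(\dim\sum_{L\in\mathcal L_i}L-1\Big),\tag{6}$$
where the minimum is over all partitions of $\mathcal L$ into nonempty subfamilies $\mathcal L_i$.

We construct subspaces $E_k$ of dimension $m-k+1$ and finite sets $P_k$ of directions in $E_k$. Let $E_1=\mathbb R^m$, and let $P_1$ consist of the coordinate axes. For $k=1,\dots,m$, choose a linear functional $\ell_k$ on $\mathbb R^m$ with the following properties.

- **(G1)** It does not vanish identically on $E_k$ or on any direction of $P_k$.
- **(G2)** Distinct planes spanned by pairs from $P_k$ meet $\ker\ell_k$ in distinct directions. Each such direction has the same support as its plane.
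- **(G3)** Formula (6) holds with $H=E_k\cap\ker\ell_k$ for every family of these planes.

Almost every functional qualifies, since (G1) and (G2) only require it to be nonzero on finitely many nonzero vectors. Set
$$E_{k+1}:=E_k\cap\ker\ell_k,\qquad a*b:=\operatorname{span}\{a,b\}\cap\ker\ell_k,$$
$$P_{k+1}:=\{a*b\mid a,b\in P_k,\ a\ne b\}.$$
The functionals $\ell_1,\dots,\ell_m$ are linearly independent. We identify each direction of $P_k$ with its vector $v$ satisfying $\ell_k(v)=1$. Then
$$a-b=c\,(a*b),\qquad c=\ell_{k+1}(a)-\ell_{k+1}(b)\ne0,\tag{7}$$
for distinct $a,b\in P_k$ and $k<m$. Let $N_m:=\max_{k<m}|P_k|$.

**Lemma 3.** *One has $N_m\ge2^{2^{m-4}}$ for $m\ge4$, and $N_m\ge(m/4)^{2^{m-19}}$ for $m\ge20$.*

*Proof.* By (G2), every three-element set is the support of a vector in $P_3$. For $1\le i\le m-3$, let $C_{3,i}$ consist of two such vectors, with supports $\{i,i+1,i+3\}$ and $\{i,i+2,i+3\}$. Define
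$$C_{k+1,i}:=\{a*b\mid a\in C_{k,i},\ b\in C_{k,i+1}\},\qquad 1\le i\le m-k-1 .$$
By induction, the support of each vector in $C_{k,i}$ begins at $i$ and ends at $i+k$. In $\operatorname{span}\{a,b\}$, coordinate $i+k+1$ vanishes exactly on the multiples of $a$, and coordinate $i$ vanishes exactly on the multiples of $b$. The plane therefore determines the pair. By (G2), $|C_{k,i}|=2^{2^{k-3}}$, and $k=m-1$ gives the first bound.

For the second bound, we construct subsets $Q_k\subset P_k$ for as long as $d:=\dim E_k\ge19$. Write $q_k:=|Q_k|$. Call an ordered pair of distinct elements of $Q_k$ *ordinary* if its span contains no third element of $Q_k$. We maintain two properties.

- **(A)** Every subspace $F\subset E_k$ with $\dim F\le d-12$ contains at most $q_k\dim F/d$ elements of $Q_k$.
- **(B)** There are at least $(1-10/d)q_k^2$ ordinary pairs.

Both hold for $Q_1:=P_1$. Suppose that they hold for $Q_k$, with $d\ge20$. Let $Q_{k+1}$ consist of the vectors $a*b$ for ordinary pairs $(a,b)$. By (G2), each such vector arises from exactly two ordinary pairs, so
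$$q_{k+1}\ge q_k^2/4.\tag{8}$$

To verify (A), let $F\subset E_{k+1}$ have dimension at most $d-13$. Apply (6) to the planes that generate $Q_{k+1}\cap F$. These planes are covered by subspaces of dimensions $r_i\ge2$ with $\sum_i(r_i-1)\le\dim F$. In particular, $r_i\le d-12$, and
$$r_i^2\le(r_i-1)(r_i+2)\le(r_i-1)(d-10).$$
By (A) and (B) for $Q_k$,
$$\frac{|Q_{k+1}\cap F|}{q_{k+1}}\le\frac{\sum_i(r_i/d)^2}{1-10/d}\le\frac{\dim F}{d}\le\frac{\dim F}{d-1}.$$

To verify (B), fix an ordinary pair $(a,b)$. By (A), at most $(2/d+3/d)q_k^2$ pairs $(a',b')$ make $a,b,a',b'$ dependent. Among ordinary pairs, their fraction is at most $5/(d-10)\le10/(d-1)$.

For every remaining ordinary pair, the two planes span a four-dimensional space. If any third distinct plane is added, every partition in (6) has value at least three. Hence no third element of $Q_{k+1}$ lies in the span of $a*b$ and $a'*b'$. This proves (B).

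Iterating (8) gives $q_k/4\ge(m/4)^{2^{k-1}}$ for $k\le m-18$, which proves the second bound. ∎

For a parameter $R\ge1$, let $G_R$ be the matrix with rows $R^{1-j}\ell_j$. In the coordinate $w=G_R^{-1}x$, the plant is $\dot w=u$, and errors are measured by
$$|w|_R:=\|G_Rw\|_\infty=\max_jR^{1-j}|\ell_j(w)|.$$

A *word* is a finite sequence of channel indices. A polygonal path *follows* a word if it has one step per letter and each step changes only the coordinate named by that letter. The next lemma shows that a suitable word acts like a single actuator in any direction of $P_k$.

**Lemma 4.** *Fix $D>0$. For every $R\ge1$, $k<m$, and $v\in P_k$, there is a word $W(v)$ with the following properties, where the implied constants depend only on $D$ and the functionals $\ell_j$.*

1. *Some path following $W(v)$ leads from $0$ to $R^{k-1}v$ and satisfies $|w|_R\le1+O(1/R)$ throughout.*
2. *Every path following $W(v)$ whose $|\cdot|_R$-diameter is at most $D$ has displacement $\alpha v+O(R^{k-2})$ for some $\alpha\in\mathbb R$.*

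*Proof.* For $k=1$, use the one-letter word naming the axis of $v$. For $v\in P_{k+1}$, fix a representation $v=a*b$, take $c$ from (7), and set $r:=\lceil R/|c|\rceil$. Let $W(v)$ consist of $r$ repetitions of the block formed by $W(a)$ followed by the reversal of $W(b)$.

For the first property, we construct a path to $R^{k-1}v$, for each $v\in P_k$, all of whose points have the form
$$w=\sum_{j\le k}\theta_jR^{j-1}v_j,\qquad v_j\in P_j,\quad|\theta_j|\le1.\tag{9}$$
For $k=1$, a segment suffices. In the inductive step, put $\theta:=R/(rc)$, so that $|\theta|\le1$. By (7),
$$\tfrac irR^kv+\theta R^{k-1}a=\tfrac{i+1}rR^kv+\theta R^{k-1}b .$$
Scale the paths for $a$ and $b$ by $\theta$. For $i=0,\dots,r-1$, run forward along the first, translated by $\frac irR^kv$, and then backward along the second, translated by $\frac{i+1}rR^kv$. The resulting path ends at $R^kv$ and satisfies (9) at level $k+1$.

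Since $\ell_i(v_j)=0$ for $j>i$ and $\ell_i(v_i)=1$, (9) gives $R^{1-i}\ell_i(w)=\theta_i+O(1/R)$, with $\theta_i:=0$ for $i>k$. This proves the first property.

The second property is exact for $k=1$ and is preserved by reversing a word. In the inductive step, summing over the $2r=O(R)$ subpaths gives a displacement $\alpha a+\beta b+O(R^{k-1})$. Its image under $\ell_k$ has magnitude at most $DR^{k-1}$, so $\alpha+\beta=O(R^{k-1})$. By (7), the displacement equals $\alpha cv+O(R^{k-1})$. ∎

### C. The Lower Bound and the Resulting Margin

**Theorem 2 (Obstruction for every controller).** *Let $0<K<N_m$. There is an invertible $G$ such that, for all $\Gamma\ge1$, $\tau\ge0$, and $\rho>0$, every controller with preview $\tau$ violates at least one of*
$$u(t)\in\Gamma\,\mathbb U(t),\qquad\|\varphi(t)\|_\infty\le K\tag{10}$$
*in some feasible scenario. This scenario is smooth, is constant after a finite time, and satisfies $u_{\min}=-u_{\max}$ and $|\dot u_{\max,l}|\le\rho\,u_{\max,l}$ for every $l$.*

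*Proof.* We first analyze a discrete game and then realize it in continuous time.

*Step 1: A convex potential.* Choose $k<m$ with $|P_k|=N:=N_m$. By (7), the elements $v_1,\dots,v_N$ of $P_k$ have distinct slopes $s_i:=\ell_{k+1}(v_i)$. Order them increasingly, and let $g>0$ be the smallest gap between consecutive slopes.

Choose $\theta<1$ and $K_1$ with $K<K_1<\theta N$. Divide $[-K_1,K_1]$ into consecutive closed intervals $I_1,\dots,I_N$ of equal length. Their half-length is $\theta-\eta$ for some $\eta>0$. Let $\Phi$ be a continuous function with slope $s_i$ on $I_i$. If $X\in I_i$, and $X'\in[-K_1,K_1]$ is at distance at least $\theta$ from the midpoint of $I_i$, then
$$\Phi(X')-\Phi(X)\ge s_i(X'-X)+g\eta.\tag{11}$$

*Step 2: The discrete game.* A position $w$ and a reference $w_d$ start at zero. Define
$$X:=R^{1-k}\ell_k(w-w_d),\qquad Y:=R^{1-k}\ell_{k+1}(w-w_d).$$
A round begins by selecting $i$ with $X\in I_i$. The controller moves $w$ along a path following $W(v_i)$ while the reference is fixed. The reference then moves by $\pm\theta R^{k-1}v_i$, which shifts $X$ by $\mp\theta$. Choose the sign so that the final value $X'$ is at distance at least $\theta$ from the midpoint of $I_i$.

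Call the round *safe* if $|w-w_d|_R\le K_1$ at all vertices of the path and after the reference has moved. In a safe round, Lemma 4 with $D=2K_1$ gives
$$Y'-Y=s_i(X'-X)+O(1/R).$$
Fix $R$ so large that this remainder has magnitude at most $g\eta/2$, and that the paths in the first part of Lemma 4, scaled by $\theta$, satisfy $|w|_R<1$. Set $G:=G_R$.

By (11), each safe round increases $\Phi(X)-Y$ by at least $g\eta/2$. However, safety implies $|X|\le K_1$ and $|Y|\le K_1R$. Hence there is an integer $J$, independent of the controller, such that the first $J$ rounds cannot all be safe.

*Step 3: Smooth and slow bounds.* Divide time into slots of length $T$. A round uses one slot for each letter, then one idle slot, and then one slot in which $w_d$ moves. This last motion is smooth, monotone along its segment, and constant near the ends of the slot. Set $y_d:=Gw_d$. The first $J$ rounds use at most $J'$ slots, with $J'$ independent of $T$.

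Fix a nonzero smooth function $\chi\ge0$, compactly supported in $(0,1)$, with $|\chi'|\le1$. In a slot that starts at $t_0$ and carries the letter $l$, set
$$u_{\max,l}(t):=\frac\kappa T\exp\!\Big(\rho T\chi\Big(\frac{t-t_0}T\Big)\Big).$$
In all other cases, set the bound to $\kappa/T$. Take $u_{\min}:=-u_{\max}$. These bounds have the required smoothness and rate.

Let the game position $w$ be the integral of only the named channel during letter slots. If $u\in\Gamma\mathbb U$, then $\|G^{-1}x-w\|_\infty\le\Gamma\kappa J'$ throughout the game. Choose $\kappa>0$ so small that this implies
$$|G^{-1}x-w|_R\le K_1-K.\tag{12}$$
Then choose $T\ge\tau$ so large that the available travel $\kappa\int_0^1e^{\rho T\chi(s)}\,ds$ exceeds every step length of the paths in the first part of Lemma 4.

*Step 4: Preview and feasibility.* The idle slot lasts at least $\tau$. Thus the input up to the end of a word does not depend on the next reference motion or on any later word. This input determines the position $w$, which remains fixed during the next two slots. It therefore determines the sign in Step 2 and the next word, so the scenario is well defined.

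Stop after the first unsafe round, and keep the scenario constant from then on. If (10) held throughout, (12) would make that round safe. Hence (10) fails.

It remains to exhibit a witness, which knows the signs in advance. In each round, it follows the path of Lemma 4, scaled by $\pm\theta$, from the old reference to the new one. The choice of $T$ makes this motion admissible. The witness then waits for the reference to arrive. Its error stays below one by the choice of $R$, so the scenario is feasible. ∎

**Theorem 3 (Growth of the optimal margin).** *For $m\ge4$,*
$$2^{2^{m-4}}\le K_m\le m^{2^m}.$$
*For $m\ge20$, one also has $K_m\ge(m/4)^{2^{m-19}}$. Consequently, $\log K_m=\Theta(2^m\log m)$.*

*Proof.* The lower bounds follow from Theorem 2 and Lemma 3.

For the upper bound, write $B_m=2\prod_{k=1}^{m-1}(1+M_k^2)$, where $M_1=m$ and $M_{k+1}=\binom{M_k}2$. We have $1+M_1^2\le2m^2$. For $k\ge2$, the bound $M_k\le m^{2^{k-1}}/2$ gives $1+M_k^2\le m^{2^k}/2$. Hence $B_m\le2^{4-m}m^{2^m-2}$. For small $\nu$, Theorem 1 yields
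$$K_m\le7\sqrt m\,B_m\le m^{2^m}.\qquad∎$$

**Corollary 2 (Higher-order plants).** *For any $n\ge2$, consider*
$$\dot x_1=Gx_2,\qquad\dot x_i=x_{i+1}\ \ (2\le i<n),\qquad\dot x_n=u,$$
*starting at zero. Theorem 2 holds with $(x_1,x_2)$ in place of $(x,u)$, so that the moving box is the envelope of $x_2$. The witnesses can also be required to satisfy constant bounds on $x_3,\dots,x_n,u$ that are chosen before the controller.*

*Proof.* A controller for this plant generates $x_2$ with the same preview, so Theorem 2 applies. For fixed $K,\Gamma,\tau,\rho$, its proof uses only finitely many scenarios. The available travel strictly exceeds each required step, so the signal $x_2$ of each witness can be chosen smooth and supported inside the letter slots. The first $n-1$ derivatives of these finitely many signals have a common bound. ∎

**Remark 1.** For $\rho<p_1p_2$, the scenarios of Theorem 2, with the envelope $y_d(t)+(-K,K)^m$, satisfy Assumptions 1–4 of [1]. They do not contradict its tracking theorem, which additionally assumes compatibility. They show that no redesign of the law can replace compatibility by feasibility with a margin that is polynomial, or even singly exponential, in $m$ and independent of $G$.

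**Remark 2.** Poor conditioning is necessary for the lower bound. If $S_l(\varphi)$ in (4) is replaced by $(G^{-1}\varphi)_l$, then $|(G^{-1}e)_l|$ cannot increase beyond $\|G^{-1}\|_\infty+\nu$ in a feasible scenario. Hence $K(G)\le1+\|G\|_\infty\|G^{-1}\|_\infty$.

**Remark 3.** Theorem 2 also needs the channels to change their authority relative to one another. Suppose instead that $u_{\max}=-u_{\min}=\beta(t)\Lambda\mathbf 1$, where $\beta>0$ is scalar and $\Lambda$ is a known positive diagonal matrix. Write $G\Lambda=AU$, with $A$ symmetric positive definite and $U$ orthogonal, and apply $u=-\beta\Lambda U^\top\varphi$.

In a feasible scenario, $\dot e=-\beta A(e+\omega)$ with $\|\omega\|\le2\sqrt m$. Each coordinate of $e$ in an orthonormal eigenbasis of $A$ thus has magnitude at most $2\sqrt m$. It follows that $\|\varphi\|\le3m$, so (10) holds with $K=\Gamma=3m$.

## IV. Numerical Examples

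For small $m$, the sets $P_k$ can be computed exactly, and they give better bounds than Lemma 3.

First, let $m=4$ and $\ell_j(w)=\sum_lt_l^{j-1}w_l$, with $(t_1,\dots,t_4)=(0,1,3,7)$. Then
$$G_R=\operatorname{diag}(1,R^{-1},R^{-2},R^{-3})\begin{bmatrix}1&1&1&1\\0&1&3&7\\0&1&9&49\\0&1&27&343\end{bmatrix}.$$
On $P_2$, the pair $(\ell_3,\ell_4)$ takes the values $(1,1)$, $(3,9)$, $(4,13)$, $(7,49)$, $(8,57)$, and $(10,79)$. By (7), the slopes at the next level are those of the chords between these six points. They are listed in Table I.

**Table I. Directions generated by four actuators.**

| Level $k$ | Slopes $\ell_{k+1}(v)$, $v\in P_k$ | Number of directions |
|---|---|---|
| 1 | $0,\ 1,\ 3,\ 7$ | 4 |
| 2 | $1,\ 3,\ 4,\ 7,\ 8,\ 10$ | 6 |
| 3 | $4,\ 8,\ 26/3,\ 48/5,\ 10,\ 11,\ 12$ | 7 |

These functionals satisfy (G1), which is the only genericity property used in Theorem 2. Hence $K_4\ge7$.

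Next, let $m=5$, with generic functionals. The set $P_2$ is indexed by the edges of the complete graph on five vertices, and its independent subsets are the forests. It spans 25 planes, given by ten triangles and fifteen pairs of disjoint edges. It also spans fifteen three-dimensional subspaces, of which five contain seven of these planes and ten contain four. By (6), three distinct vectors of $P_3$ are dependent exactly when their planes lie in one such subspace. Therefore
$$K_5\ge|P_4|=15+\binom{25}2-5\binom72-10\binom42=150 .$$

## V. Conclusions

For a driftless block with constant invertible gain, feasibility in hindsight can replace APC compatibility at a margin that depends only on the number of actuators. In the worst case over the gain, the optimal margin for deterministic causal control is $m^{\Theta(2^m)}$. A memoryless law achieves this growth, and memory, finite preview, surplus authority, and slow variation of the bounds cannot reduce it. The constant in the exponent remains undetermined, and the upper bound is not claimed for plants with drift or with several blocks.

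## References

[1] S. Kumar, L. Gopikannan, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for block strict-feedback systems under time-varying asymmetric actuator and state constraints," arXiv preprint, Nov. 2026.

[2] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[3] K. Zhao and Y. Song, "Removing the feasibility conditions imposed on tracking control designs for state-constrained strict-feedback systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[6] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

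[7] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] M. Sellke, "Chasing convex bodies optimally," in *Proc. ACM-SIAM SODA*, 2020.

[9] N. Bansal, M. Eliáš, and G. Koumoutsos, "Weighted $k$-server bounds via combinatorial dichotomies," in *Proc. IEEE FOCS*, 2017.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[12] G. Craciun, "Toric differential inclusions and a proof of the global attractor conjecture," arXiv:1501.02860, 2015.

[13] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[14] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[15] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

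[16] O. E. Raz and A. Wigderson, "Subspace arrangements, graph rigidity and derandomization through submodular optimization," arXiv:1901.09423, 2019.
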